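# A SHORT PROOF OF ASYMPTOTIC NORMALITY FOR WEIGHTED MARGINAL INTEGRATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fan, Härdle and Mammen (1998) showed that weighted marginal integration of local linear fits gives an asymptotically normal estimate of an additive component. We give a shorter proof, for i.i.d. data and a weight supported inside a region where the design density is smooth and positive. Each local fit is centered at its population least-squares counterpart. This has two consequences.

(i) The bias is a deterministic integral, and only one double sum has to be analyzed. No uniform convergence theorem and no higher-order expansion of the inverse design matrix are needed.

(ii) The fourth moment of the errors, the continuity of the weight and one of the bandwidth restrictions can be dropped.

Two local bounds on the marginal densities, tacit in the original, are stated explicitly, and we show that neither can be omitted. For a nonnegative second-order kernel and a convex support, the proof also covers weights that reach the boundary, and so gives the oracle variance.

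## 1. Introduction

Let $Y$ be a real response whose regression on $X=(X_1,X_2,X_3)$ has the form

$$m(x)=E(Y\mid X=x)=\mu+f_1(x_1)+f_{23}(x_2,x_3). \tag{1.1}$$

The covariates $X_1\in\mathbb R^p$ and $X_2\in\mathbb R^q$ are continuous, $X_3$ takes finitely many values, and both components have mean zero. The aim is to estimate $f_1$ at a fixed point.

Marginal integration does this by averaging an estimate of $m$ over the other covariates. The method goes back to Tjøstheim and Auestad (1994), Newey (1994) and Linton and Nielsen (1995). Fan, Härdle and Mammen (1998), cited below as FHM, introduced a weighted version based on local linear fits. Their Theorem 1 gives its limit law, and their efficiency result follows by choosing the weight. For related estimates, see Severance-Lossin and Sperlich (1999) and Boente and Martínez (2015).

The proof in FHM expands each local fit around the Taylor coefficients of $m$, and the design matrix around its limit. Both approximations introduce deterministic errors, which then multiply random ones. That proof therefore needs uniform rates for three kernel averages, a correction term in the inverse design matrix, and moment calculations for four double sums.

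We expand instead around the solution of the *expected* normal equations. The resulting score has mean exactly zero at every evaluation point, and this shortens the argument in two ways.

(i) The linearization error is a product of two fluctuations, with no bias term in either factor. One factor needs only a first moment. The other involves only bounded variables, at the $n$ evaluation points.

(ii) The linear term is a single double sum. After one projection is subtracted, its off-diagonal terms are orthogonal.

The ingredients are known. Centering at a population least-squares fit is standard for misspecified regression [White (1980)]. Takatsu and Westling (2022) use a population local linear target for a doubly robust estimate of a partial mean. The projection is that of Hoeffding (1948), applied to kernel statistics by Powell, Stock and Stoker (1989). The closest linearization is that of Kong, Linton and Xia (2010), who use the exact expected design matrix, as we do, and deduce a limit theorem for marginal integration. They evaluate the score at the Taylor coefficients and rely on a uniform Bahadur representation, for Lipschitz kernels and fits that are polynomial in all directions. Our contribution is an arrangement of these ideas that proves the theorem of FHM from textbook facts alone.

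Section 2 defines the estimate and its centering. The results are stated in Section 3 and applied to additive models in Section 4. Section 5 contains the conditions and the proofs.

## 2. Estimation procedure

Write $Z=(X_2,X_3)$ and $z=(x_2,x_3)$, and let $dz$ be the product of Lebesgue and counting measure. Translations $z+v$ and convolutions act on $x_2$, with $x_3$ held fixed. Let $W$ be a known weight with $EW(Z)=1$. By (1.1),

$$EW(Z)m(x_1,Z)=f_1(x_1)+\mu_1,\qquad \mu_1=\mu+EW(Z)f_{23}(Z). \tag{2.1}$$

Fix $x_1$, and let $(X_{1j},Z_j,Y_j)$, $j=1,\dots,n$, be i.i.d. copies of $(X_1,Z,Y)$. For kernels $K,L$ and bandwidths $h_1,h_2$, put

$$K_{h_1}(t)=h_1^{-p}K(t/h_1),\qquad L_{h_2}(z)=h_2^{-q}L(x_2/h_2)I\{x_3=0\},$$

$$A_j(z)=K_{h_1}(X_{1j}-x_1)L_{h_2}(Z_j-z),\qquad \xi_j=\begin{pmatrix}1\\ (X_{1j}-x_1)/h_1\end{pmatrix}.$$

The fit that is locally linear in $x_1$ and locally constant in $z$ has coefficients

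$$\hat\theta(z)=\hat D(z)^{-1}\frac1n\sum_{j=1}^nA_j(z)\xi_jY_j,\qquad \hat D(z)=\frac1n\sum_{j=1}^nA_j(z)\xi_j\xi_j^T.$$

It is defined arbitrarily if $\hat D(z)$ is singular. With $e_1=(1,0,\dots,0)^T$, the estimate (2.5) of FHM is

$$\hat f_1^*(x_1)=\frac1n\sum_{i=1}^nW(Z_i)\,e_1^T\hat\theta(Z_i). \tag{2.2}$$

The population counterpart of the fit, at the same bandwidths, is

$$\theta(z)=D(z)^{-1}EA_1(z)\xi_1Y_1,\qquad D(z)=E\hat D(z).$$

Define the score $\psi_j(z)=A_j(z)\xi_j\{Y_j-\xi_j^T\theta(z)\}$ and its average $T(z)=n^{-1}\sum_j\psi_j(z)$. Whenever the inverses exist,

$$\hat\theta(z)-\theta(z)=\hat D(z)^{-1}T(z),\qquad E\psi_j(z)=0. \tag{2.3}$$

The proof rests on these two exact identities.

## 3. Main results

Let $\pi$, $\pi_1$ and $\pi_{23}$ be the densities of $(X_1,Z)$, $X_1$ and $Z$. Put $\varepsilon=Y-m(X)$ and $\sigma^2(x)=E(\varepsilon^2\mid X=x)$, and write $\|K\|^2=\int K^2$ and $\mu_2(K)=\int uu^TK(u)\,du$. The weight vanishes outside a compact set $S$. Define

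$$G(z)=\frac{W(z)\pi_{23}(z)}{\pi(x_1,z)}\quad\text{for }z\in S,\qquad G(z)=0\quad\text{otherwise},$$

$$b(x_1)=\tfrac12h_1^2\operatorname{tr}\{f_1''(x_1)\mu_2(K)\},\qquad v(x_1)=\|K\|^2\int G^2(z)\sigma^2(x_1,z)\pi(x_1,z)\,dz.$$

Condition A, stated in Section 5, collects the smoothness and moment assumptions. It includes that $L$ has order $d$.

**THEOREM 1.** *Suppose that Condition A holds at $x_1$ and that*

$$h_1\to0,\qquad h_2^d/h_1^2\to0,\qquad nh_1^ph_2^{2q}/\log n\to\infty. \tag{3.1}$$

*Then there are nonrandom numbers $b_n=b(x_1)+o(h_1^2)$ such that*

$$\hat f_1^*(x_1)-f_1(x_1)-\mu_1-b_n=\frac1n\sum_{j=1}^nK_{h_1}(X_{1j}-x_1)G(Z_j)\varepsilon_j+o_p\{(nh_1^p)^{-1/2}\} \tag{3.2}$$

*and*

$$\sqrt{nh_1^p}\,\{\hat f_1^*(x_1)-f_1(x_1)-\mu_1-b_n\}\to N(0,v(x_1)). \tag{3.3}$$

**REMARK 1.** Statement (3.3) is the conclusion of Theorem 1 of FHM. Their variance formula equals $v(x_1)$, because their ratio $p_{2|3}/p_{1,2|3}$ is $\pi_{23}/\pi$, and $Z$ has conditional density $\pi(x_1,\cdot)/\pi_1(x_1)$ given $X_1=x_1$. Their bandwidth conditions imply (3.1). We do not use their assumptions that $h_1^4\log n/h_2^q\to0$, that $E\varepsilon^4<\infty$, that $W$ is continuous, or that $\pi$ is differentiable in $x_1$.

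**REMARK 2.** Condition A spells out some regularity that FHM use without listing it.

- The kernels are bounded and $\mu_2(K)$ is nonsingular.
- Smoothness holds on a neighborhood of $S$. Their expansion (6.4) needs this, since kernel windows centered in $S$ extend beyond $S$.
- The density $\pi_1$ is bounded near $x_1$, and $W\pi_{23}$ is square integrable. Their steps (6.6) and (6.9) treat both marginal densities as locally bounded, which is more than we ask.

If $\sigma^2(x_1,\cdot)>0$ on $S$, square integrability of $W\pi_{23}$ says only that $v(x_1)<\infty$. Remark 3 at the end of Section 5 shows that the theorem is false if either assumption in the last item is omitted.

We turn to the choice of weight. Suppose that $\sigma^2(x_1,\cdot)>0$ on $S$, and put

$$J=\int_S\frac{\pi(x_1,z)}{\sigma^2(x_1,z)}\,dz,\qquad W^*(z)=\frac{\pi(x_1,z)I\{z\in S\}}{J\sigma^2(x_1,z)\pi_{23}(z)}.$$

**LEMMA 1.** *Every weight that vanishes outside $S$ and has $EW(Z)=1$ satisfies $v(x_1)\ge\|K\|^2/J$. Equality holds for $W^*$.*

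**PROOF.** By the Cauchy–Schwarz inequality,

$$1=\Big(\int_SG(z)\pi(x_1,z)\,dz\Big)^2\le J\,v(x_1)/\|K\|^2.$$

For $W^*$ we have $G=1/\{J\sigma^2(x_1,\cdot)\}$ on $S$, which gives equality. □

The ideal weight of FHM is $W^*$ with $S$ equal to the whole support of $\pi(x_1,\cdot)$. This $S$ reaches the edge of the design, so it has no neighborhood on which $\pi$ is positive. Condition B in Section 5 covers this case, for a convex support and a nonnegative kernel $L$ of order 2.

**THEOREM 2.** *Theorem 1 remains true with Condition B in place of Condition A. Under either condition, if $\sigma^2(x_1,\cdot)>0$ on $S$, the weight $W^*$ may be used, and it gives $v(x_1)=\|K\|^2/J$. Under Condition B this variance is*

$$\frac{\|K\|^2}{\pi_1(x_1)}\big[E\{\sigma^{-2}(X)\mid X_1=x_1\}\big]^{-1}. \tag{3.4}$$

Formula (3.4) is the variance in Theorem 2 of FHM. For constant $\sigma^2$ it equals $\sigma^2\|K\|^2/\pi_1(x_1)$, the variance of the local linear smoother that knows $f_{23}$.

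## 4. Application to the additive model

Let

$$E(Y\mid U)=\mu+g_1(U_1)+\dots+g_s(U_s)$$

with continuous real covariates. To estimate $g_\alpha(u_\alpha)$, apply (2.2) with $X_1=U_\alpha$ and with $Z$ the vector of the other covariates. The weight and the bandwidths may depend on $\alpha$.

**THEOREM 3.** *If the assumptions of Theorem 1 hold for each $\alpha$, then the $s$ normalized errors in (3.3) converge jointly, and their limits are independent.*

This recovers Theorem 3 of FHM, with the conventions of Remark 2.

## 5. Conditions and proofs

For some $\delta>0$, let $B$ be the closed ball of radius $\delta$ around $x_1$, and let $S^\delta=\{z+v:z\in S,\ |v|\le\delta\}$.

**CONDITION A.**

(i) $W$ is bounded and vanishes outside the compact set $S$. Moreover, $\int W^2\pi_{23}^2\,dz<\infty$.

(ii) $K$ and $L$ are bounded and symmetric, have bounded supports and integrate to one. The matrix $\mu_2(K)$ is nonsingular. The moments of $L$ of degrees $1,\dots,d-1$ vanish.

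(iii) On $B\times S^\delta$, the density $\pi$ is continuous and positive, and its partial derivatives in $x_2$ up to order $d$ are bounded. The density $\pi_1$ is bounded on $B$.

(iv) $f_1$ is twice differentiable at $x_1$. On $S^\delta$, the function $f_{23}$ and its partial derivatives in $x_2$ up to order $d$ are bounded.

(v) $\sigma^2$ is continuous on $B\times S^\delta$, and $E(|\varepsilon|^{2+\delta}\mid X_1=u_1)$ is bounded for $u_1\in B$.

Compactness of $S$ is automatic under the conditions of FHM. There, each point of $S$ is the center of a ball of fixed radius whose probability is bounded below, so the closed set $S$ is bounded.

**CONDITION B.** For each value of $x_3$, the section of $S$ is a compact convex set with nonempty interior. For $u_1\in B$, the density $\pi(u_1,\cdot)$ vanishes outside $S$. Condition A holds with $d=2$ and with $S^\delta$ replaced by $S$, derivatives being one-sided at the boundary. The density $\pi_{23}$ is bounded on $S$. The kernel $L$ is nonnegative and is bounded away from zero near the origin.

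Besides the Lindeberg–Feller theorem, we use two textbook facts.

- *Bernstein's inequality* [van der Vaart and Wellner (1996), Lemma 2.2.9]. If $V_j$ are independent and centered, $|V_j|\le c$ and $\sum EV_j^2\le s^2$, then $P(|\sum V_j|>t)\le2\exp\{-t^2/(2s^2+2ct/3)\}$.
- *Approximate identities* [Folland (1999), Section 8.2]. If $L$ is integrable and $a\in L^2$, then $\|L_h*a\|_2\le\|L\|_1\|a\|_2$. If also $\int L=1$, then $\|L_h*a-a\|_2\to0$ as $h\to0$.

Throughout, $n$ is large, $C$ is a generic constant, and order symbols are uniform in $z\in S$. Put

$$N=nh_1^p,\qquad \lambda=nh_1^ph_2^q.$$

By (3.1), $h_2\to0$, $\lambda/\log n\to\infty$ and $\sqrt{\log n}/\lambda=o(N^{-1/2})$. Note that $|\xi_j|\le C$ whenever $K_{h_1}(X_{1j}-x_1)\ne0$. We set $\psi_j(z)=0$ for $z\notin S$.

### Proof of Theorem 1

*Step 1. The population fit.* A change of variables gives

$$EA_1(z)\phi(X_{11},Z_1)=\iint K(u)L(v)\,(\phi\pi)(x_1+h_1u,z+h_2v)\,du\,dv. \tag{5.1}$$

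Since $\pi$ is uniformly continuous on $B\times S^\delta$, we get $D(z)=\pi(x_1,z)\operatorname{diag}\{1,\mu_2(K)\}+o(1)$. In particular,

$$\sup_{z\in S}|D(z)^{-1}|\le C,\qquad D(z)^{-1}e_1\to e_1/\pi(x_1,z)\quad\text{for a.e. }z\in S. \tag{5.2}$$

Let $\theta_0(z)=(m(x_1,z),\,h_1f_1'(x_1)^T)^T$. At the design point $X_j=(x_1+h_1u,z+h_2v)$,

$$m(X_j)-\xi_j^T\theta_0(z)=\tfrac12h_1^2u^Tf_1''(x_1)u+o(h_1^2)+\{f_{23}(z+h_2v)-f_{23}(z)\}.$$

Multiply by $\xi_j$ and insert this in (5.1). As $K$ is symmetric, the first two terms contribute $\pi(x_1,z)b(x_1)e_1+o(h_1^2)$. For the last term, fix $u$. The function $y\mapsto\{f_{23}(y)-f_{23}(z)\}\pi(x_1+h_1u,y)$ vanishes at $z$ and has bounded derivatives up to order $d$. Its contribution is therefore $O(h_2^d)=o(h_1^2)$. Multiplying by $D(z)^{-1}$, we obtain

$$\theta(z)=\theta_0(z)+b(x_1)e_1+o(h_1^2).$$

This has two consequences. First, there are constants $\rho_n\to0$ such that $r_j(z)=m(X_j)-\xi_j^T\theta(z)$ satisfies

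$$|r_j(z)|\le\rho_n\quad\text{whenever }z\in S\text{ and }A_j(z)\ne0. \tag{5.3}$$

Second, put $b_n=EW(Z)e_1^T\{\theta(Z)-\theta_0(Z)\}$. By (2.1) and Chebyshev's inequality for bounded summands,

$$\frac1n\sum_iW(Z_i)e_1^T\theta(Z_i)=f_1(x_1)+\mu_1+b_n+O_p(n^{-1/2}),\qquad b_n=b(x_1)+o(h_1^2). \tag{5.4}$$

*Step 2. Linearization.* We have $|A_j(z)|\le Cn/\lambda$, and (5.1) with $|K|,|L|$ gives $E|A_j(z)|(1+\varepsilon_j^2)\le C$. Since $\psi_j(z)=A_j(z)\xi_j\{\varepsilon_j+r_j(z)\}$, it follows from (5.3) that

$$|\psi_j(z)|\le C(n/\lambda)(1+|\varepsilon_j|),\qquad E|\psi_j(z)|^2\le Cn/\lambda. \tag{5.5}$$

Condition on $Z_i\in S$. By (2.3), the terms of $T(Z_i)$ with $j\neq i$ are independent and centered. Using the second bound in (5.5) for these terms, and the first for $j=i$, we get

$$E|T(Z_i)|\le C\lambda^{-1/2}+C\lambda^{-1}.$$

Likewise, each entry of $\hat D(Z_i)-D(Z_i)$ is a sum of $n$ terms bounded by $C/\lambda$. Those with $j\ne i$ are conditionally independent and centered, with total variance at most $C/\lambda$. Bernstein's inequality and a union bound over $i$ give

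$$\max_{i:\,Z_i\in S}|\hat D(Z_i)-D(Z_i)|=O_p\big(\sqrt{\log n/\lambda}\big)=o_p(1).$$

By (5.2), these matrices $\hat D(Z_i)$ are all invertible with probability tending to one, and the same rate holds for the difference of the inverses. Replacing $\hat D^{-1}$ by $D^{-1}$ in (2.3) thus changes (2.2) by $O_p(\sqrt{\log n}/\lambda)=o_p(N^{-1/2})$. With $H_j(z)=W(z)e_1^TD(z)^{-1}\psi_j(z)$, we conclude from (5.4) that

$$\hat f_1^*(x_1)-f_1(x_1)-\mu_1-b_n=\frac1{n^2}\sum_{i,j}H_j(Z_i)+o_p(N^{-1/2}). \tag{5.6}$$

*Step 3. The double sum.* Let $\bar H_j=\int H_j(z)\pi_{23}(z)\,dz$ and $\Delta_{ij}=H_j(Z_i)-\bar H_j$. Suppose that $i\ne j$. Then $\Delta_{ij}$ has mean zero given observation $j$, by the definition of $\bar H_j$. It also has mean zero given observation $i$, because $EH_j(z)=0$ for every $z$. Hence two off-diagonal terms $\Delta_{ij}$ and $\Delta_{kl}$ are orthogonal unless $\{i,j\}=\{k,l\}$. By (5.5),

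$$E\Big(n^{-2}\sum_{i\ne j}\Delta_{ij}\Big)^2\le\frac{C}{n\lambda}\le\frac C{\lambda^2},\qquad E\Big|n^{-2}\sum_i\Delta_{ii}\Big|\le\frac C\lambda.$$

So the right side of (5.6) equals $n^{-1}\sum_j\bar H_j+o_p(N^{-1/2})$.

*Step 4. The limit.* Since $\pi$ and $\sigma^2$ are bounded on $B\times S^\delta$, every function $\gamma$ that vanishes outside $S^\delta$ satisfies

$$h_1^pE\,K_{h_1}^2(X_1-x_1)(1+\varepsilon^2)\gamma^2(Z)\le C\|\gamma\|_2^2. \tag{5.7}$$

Put $a_n(z)=W(z)\pi_{23}(z)D(z)^{-1}e_1$ on $S$ and $a_n=0$ elsewhere. By (5.2) and dominated convergence, $a_n\to Ge_1$ in $L^2(dz)$. We compare

$$\bar H_j=K_{h_1}(X_{1j}-x_1)\int L_{h_2}(Z_j-z)\,a_n(z)^T\xi_j\{\varepsilon_j+r_j(z)\}\,dz$$

with $\eta_j=K_{h_1}(X_{1j}-x_1)G(Z_j)\varepsilon_j$. Using $e_1^T\xi_j=1$ and (5.3), we find

$$|\bar H_j-\eta_j|\le C|K_{h_1}(X_{1j}-x_1)|(1+|\varepsilon_j|)\gamma_n(Z_j),$$

where

$$\gamma_n=|L_{h_2}*a_n-Ge_1|+\rho_n\,|L_{h_2}|*|a_n|.$$

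The approximate identity property gives $\|\gamma_n\|_2\to0$. The differences $\bar H_j-\eta_j$ are i.i.d. and centered, so by (5.7) their average has variance $o(N^{-1})$. This proves (3.2).

Finally, $h_1^pE\eta_1^2\to v(x_1)$ by dominated convergence. To check Lindeberg's condition, fix $t,c>0$. Apply (5.7) on the event $|G(Z_1)|>c$. On its complement use $E|K_{h_1}(X_1-x_1)\varepsilon|^{2+\delta}\le Ch_1^{-p(1+\delta)}$, which follows from A(iii) and A(v). This gives

$$h_1^pE\eta_1^2I\{h_1^{p/2}|\eta_1|>t\sqrt n\}\le C\int G^2I\{|G|>c\}\,dz+Cc^{2+\delta}t^{-\delta}N^{-\delta/2}.$$

Let $n\to\infty$ and then $c\to\infty$. The Lindeberg–Feller theorem yields (3.3). □

### Proof of Theorem 2

Under Condition B, Steps 2–4 are unchanged once (5.2)–(5.4) are known. Let $\Lambda$ be the set of $z\in S$ within distance $Ch_2$ of the boundary, where the support of $L$ lies in the ball of radius $C$. For $z\in S\setminus\Lambda$, Step 1 applies as it stands. By convexity, $\Lambda$ has volume $O(h_2)$, and

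$$\kappa(z)=\int L(v)I\{z+h_2v\in S\}\,dv$$

is bounded away from zero on $S$.

On $\Lambda$, (5.1) gives $D(z)=\kappa(z)\pi(x_1,z)\operatorname{diag}\{1,\mu_2(K)\}+o(1)$. Every interior point of $S$ eventually lies outside $\Lambda$, so (5.2) holds.

Next, $m(X_j)-\xi_j^T\theta_0(z)=O(h_1^2+h_2)$ on the kernel window. Hence $\theta(z)-\theta_0(z)=O(h_1^2+h_2)$, and (5.3) holds almost surely. As $P(Z\in\Lambda)=O(h_2)$, the set $\Lambda$ changes $b_n$ by $O(h_1^2h_2+h_2^2)=o(h_1^2)$. This gives (5.4).

Under either condition, $\pi_{23}(z)\ge\int_B\pi(u_1,z)\,du_1$ is bounded away from zero on $S$. So $W^*$ and $W^*\pi_{23}$ are bounded, and $W^*$ satisfies A(i). Lemma 1 gives the variance. Under Condition B we have $J=\pi_1(x_1)E\{\sigma^{-2}(X)\mid X_1=x_1\}$, which is (3.4). □

### Proof of Theorem 3

By (3.2), the $\alpha$th normalized error is $n^{-1/2}\sum_j\zeta_{\alpha j}+o_p(1)$, where

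$$\zeta_\alpha=h_{1\alpha}^{1/2}K_{h_{1\alpha}}(U_\alpha-u_\alpha)G_\alpha(U_{-\alpha})\varepsilon.$$

Lindeberg's condition holds for each coordinate by Step 4, and hence for the vector. For $\alpha\neq\beta$, the variable $\zeta_\beta$ vanishes unless $|U_\beta-u_\beta|\le Ch_{1\beta}$. The Cauchy–Schwarz inequality and (5.7) give

$$(E\zeta_\alpha\zeta_\beta)^2\le C\int G_\alpha^2(z)I\{|z_\beta-u_\beta|\le Ch_{1\beta}\}\,dz\to0.$$

The limiting covariance matrix is therefore diagonal. □

**REMARK 3.** Neither assumption on the marginal densities can be omitted. Take $p=q=1$, no discrete covariate, $x_1=0$ and $m\equiv0$. Let $K$ be uniform on $[-1,1]$, and let $W(z)$ be proportional to $(1-2|z|)_+$. With probability $1/2$, let $X$ be uniform on $[-1,1]^2$. Both examples below satisfy the conditions printed in FHM.

(a) *$W\pi_{23}$ is not square integrable.* Spread the remaining mass over $[2,3]\times[-1,1]$ with density proportional to $|z|^{-3/4}$. Given $X$, let $\varepsilon$ be centered normal with variance $|X_1|^{1/2}$, so that $v(0)=0$. Take $L=K$, $h_1=n^{-1/5}$ and $h_2=n^{-1/4}$.

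Steps 1–3 still apply, and $\bar H_j=K_{h_1}(X_{1j})\varepsilon_j(L_{h_2}*G)(Z_j)$. The number of observations with $h_1/2\le|X_{1j}|\le h_1$ and $|Z_j|\le h_2$ is of order $\lambda$. For these, $(L_{h_2}*G)(Z_j)\ge ch_2^{-3/4}$ with some $c>0$. Given the design, $\sqrt N\,n^{-1}\sum\bar H_j$ is therefore normal with variance at least of order $(h_1/h_2)^{1/2}\to\infty$. So (3.3) fails for every choice of $b_n$.

(b) *$\pi_1$ is unbounded.* Spread the remaining mass over $[-1,1]\times[2,3]$ with density proportional to $|u_1|^{-1/2}$, and let $|\varepsilon|=1$ there. On $[-1,1]^2$, let $|\varepsilon|=|X_1|^{-0.45}$ with probability $|X_1|^{0.9}$, and $\varepsilon=0$ otherwise. Give $\varepsilon$ a symmetric sign. Then $\sigma^2\equiv1$, $E\varepsilon^4<\infty$, and $E(|\varepsilon|^3\mid X_1)$ is bounded. Take $h_1=n^{-0.6}$, $h_2=n^{-0.1}$ and $d=14$.

The probability that a nonzero response enters (2.2) is $O(nh_1^{1.9})\to0$. Hence $\hat f_1^*(0)=0$ with probability tending to one, although $v(0)>0$.

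## References

BOENTE, G. and MARTÍNEZ, A. (2015). Marginal integration M-estimators for additive models. arXiv:1509.04334.

FAN, J., HÄRDLE, W. and MAMMEN, E. (1998). Direct estimation of low-dimensional components in additive models. *Ann. Statist.* **26** 943–971.

FOLLAND, G. B. (1999). *Real Analysis*, 2nd ed. Wiley, New York.

HOEFFDING, W. (1948). A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* **19** 293–325.

KONG, E., LINTON, O. and XIA, Y. (2010). Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model. *Econometric Theory* **26** 1529–1564. arXiv:0709.1663.

LINTON, O. B. and NIELSEN, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–101.

NEWEY, W. K. (1994). Kernel estimation of partial means and a general variance estimator. *Econometric Theory* **10** 233–253.

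POWELL, J. L., STOCK, J. H. and STOKER, T. M. (1989). Semiparametric estimation of index coefficients. *Econometrica* **57** 1403–1430.

SEVERANCE-LOSSIN, E. and SPERLICH, S. (1999). Estimation of derivatives for additive separable models. *Statistics* **33** 241–265.

TAKATSU, K. and WESTLING, T. (2022). Debiased inference for a covariate-adjusted regression function. arXiv:2210.06448.

TJØSTHEIM, D. and AUESTAD, B. H. (1994). Nonparametric identification of nonlinear time series: projections. *J. Amer. Statist. Assoc.* **89** 1398–1409.

VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.

WHITE, H. (1980). Using least squares to approximate unknown regression functions. *Internat. Econom. Rev.* **21** 149–170.
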